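\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\gSL}{\gamma_{\mathrm{SL}}}
\newcommand{\xmin}{|\hat x|_{\min}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Range}{Range}

\title{Randomized Sparse Kaczmarz with Averaging\\ Is Fast on Most Signals That It Recovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

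\begin{document}
\maketitle

\begin{abstract}
Tondji and Lorenz proved that the randomized sparse Kaczmarz method with averaging (RSKA) converges linearly. Their rate depends on the smallest positive singular value among all column submatrices, which can be exponentially small even if the rows are orthonormal. We remove this quantity for sparse signals without assuming anything about the matrix. Fix any matrix and any support, and draw the nonzero entries of the signal independently from bounded densities. With probability at least $1-\delta$, either the signal is not the limit of the method, or the number of iterations per digit is polynomial in the dimension, the ordinary condition number, the scale of the data and $1/\delta$. Our constant is optimal up to an absolute factor, and the exceptional event cannot be removed. Under a source condition we also bound the expected number of iterations with a constant that contains neither the dimension nor a smallest singular value. Both results come from deterministic error bounds. For low-pass measurements and for Gaussian blur they replace exponential constants by polynomial ones.
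\end{abstract}

\section{Introduction}
We consider the computation of a sparse solution of a large consistent system $\A x=b$, where $\A\in\RR^{m\times n}$ has nonzero rows $a_i^T$ and $b\neq0$. A common model selects, for some $\lambda>0$, the solution $\hat x$ of
\begin{equation}\label{eq:P}
\min_{x\in\RR^n} f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad \A x=b .
\end{equation}
The randomized sparse Kaczmarz method with averaging (RSKA) of Tondji and Lorenz~\cite{TL} solves \eqref{eq:P} with $\eta$ rows per step, which can be processed in parallel. It starts at $x_0=x_0^*=0$ and iterates
\begin{equation}\label{eq:rska}
x_{k+1}^*=x_k^*-\frac1\eta\sum_{i\in\tau_k}w_i\frac{\scp{a_i}{x_k}-b_i}{\|a_i\|_2^2}\,a_i,\qquad x_{k+1}=S_\lambda(x_{k+1}^*).
\end{equation}
Here $\tau_k$ consists of $\eta$ independent indices drawn with probabilities $p_i>0$, the $w_i>0$ are weights, and $S_\lambda(z)=\sign(z)\max\{|z|-\lambda,0\}$ acts componentwise. This paper asks which properties of $\A$ and $\hat x$ determine the speed of \eqref{eq:rska}.

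\subsection{Related Work}
\paragraph{Sparse Kaczmarz and averaging.}
The rate of the randomized Kaczmarz method~\cite{SV} and of its averaged form~\cite{MTMN} is governed by the smallest positive singular value $\sigma(\A)$. The sparse Kaczmarz method~\cite{LWSM} was shown to converge linearly under random sampling by Sch\"opfer and Lorenz~\cite{SL}. Building on Lai and Yin~\cite{LY}, they obtained an error bound with the constant
\begin{equation}\label{eq:gSL}
\gSL=\frac{1}{\tilde\sigma(\A)^2}\Big(1+\frac{2\lambda}{\xmin}\Big),\qquad
\tilde\sigma(\A)=\min\{\sigma(\A_E): E\subseteq[n],\ \A_E\ne0\},
\end{equation}
where $\A_E$ is a column submatrix and $\xmin$ is the smallest nonzero modulus of an entry of $\hat x$. The main theorem of~\cite[Sect.~4.1]{TL} states that
\begin{equation}\label{eq:rate}
\EE\|x_k-\hat x\|_2^2\le 2\Big(1-\frac{\mu}{\gamma}\Big)^k f(\hat x)
\end{equation}
holds with $\gamma=\gSL$. The factor $\mu$, defined in Assumption~\ref{as} below, describes the gain from averaging.

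To our knowledge, \eqref{eq:gSL} is still the explicit constant available for general matrices. It is the one quoted for accelerated and momentum methods~\cite{TNL,ZHSX}, for the recent adaptive version of RSKA~\cite{TMT}, and in the framework of~\cite{LDY}. Its weakness is that one nearly dependent set of columns ruins the bound, even if the iteration never activates that set.

\paragraph{Dual certificates.}
Certificates that stay strictly below the threshold off the support are a classical tool for exact and stable recovery~\cite{Fuchs,GHS}. The same condition gives local linear convergence of forward--backward splitting~\cite{LFP}. The related notion of a sharp minimum links recovery to the complexity of restarted first-order methods~\cite{RBA,DW}. We borrow from this literature the idea of testing the error against a certificate. There, the size of the gap is a parameter or is derived from a model for the matrix. We bound it for an arbitrary matrix.

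\paragraph{Random instances.}
Smoothed analysis~\cite{ST} has removed exponential worst-case quantities from the Lasso path~\cite{LS} and from gradient methods for matrix games~\cite{AS} by perturbing all entries of the matrix. We keep the matrix fixed and the signal exactly sparse. The data then lie in a subspace of small dimension, and the dual solution is in general not unique. The model of independent entries with bounded densities, and the device of exposing one entry at a time, are taken from Beier and V\"ocking~\cite{BV}. Stability radii under random costs are studied for $0/1$ polytopes in~\cite{Fr}.

\subsection{Contribution and Organization}
We leave the method and its range of parameters unchanged and improve the constant $\gamma$.
\begin{itemize}
\item We prove \eqref{eq:rate} with a constant in which $\tilde\sigma(\A)$ is replaced by $\sigma(\A)$ and a margin of the solution. For the expected number of iterations we remove $\sigma(\A)$ and $n$ as well (Theorem~\ref{th:main}).
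\item For every matrix and every support of size $s$, we consider signals whose nonzero entries are independent with densities at most $\phi$. Outside an event of probability at most $\delta$, every recovered signal satisfies \eqref{eq:rate} with
\begin{equation}\label{eq:headline}
\gamma=\frac{288\,n}{\sigma(\A)^2}\Big(\frac{s\phi\,(\lambda+\|\hat x\|_\infty)}{\delta}\Big)^2
\end{equation}
(Theorem~\ref{th:random}). No incoherence or restricted isometry property is needed.
\item We show by a lower bound on the iterates that only the numerical factor in \eqref{eq:headline} can be improved (Theorem~\ref{th:lower}).
\end{itemize}
Section~\ref{sec:basic} introduces certificates and margins, and Section~\ref{sec:interp} relates them to the iteration and to exact recovery. Section~\ref{sec:conv} contains the convergence results. Section~\ref{sec:ex} gives the lower bound and two examples with an exponential gain. Section~\ref{sec:concl} concludes.

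\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\sigma=\sigma(\A)$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $e_i$ the $i$th unit vector. The support of the signal under discussion is $J$, its size is $s$, and its complement is $J^c$. Norms of empty vectors are zero. Expectation conditional on $\tau_0,\dots,\tau_{k-1}$ is written $\EE_k$.

\section{Basic notions}\label{sec:basic}
The function $f$ is $1$-strongly convex. Its conjugate $f^*=\frac12\|S_\lambda(\cdot)\|^2$ has the $1$-Lipschitz gradient $S_\lambda$, and $z\in\partial f(x)$ if and only if $x=S_\lambda(z)$. With any $y\in\RR^m$ we associate
\begin{equation}\label{eq:assoc}
z=\A^Ty,\qquad x=S_\lambda(z),\qquad h=x-\hat x,\qquad r=\A x-b=\A h
\end{equation}
and the Bregman distance
\[
D(y)=f(\hat x)-f(x)-\scp{z}{\hat x-x}=f^*(\A^Ty)-\scp{b}{y}+f(\hat x).
\]
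Thus $D(0)=f(\hat x)$, and the smoothness of $f^*$ gives
\begin{equation}\label{eq:smooth}
D(y+v)\le D(y)+\scp{r}{v}+\tfrac12\|\A^Tv\|^2\qquad(v\in\RR^m).
\end{equation}
Writing $z=x+\lambda\xi$ with $\xi\in\partial\|x\|_1$, we have
\begin{equation}\label{eq:Dform}
D(y)=\tfrac12\|h\|^2+\lambda\sum_{j\in J}\big(|\hat x_j|-\xi_j\hat x_j\big)\ge\tfrac12\|h\|^2 .
\end{equation}

\begin{lemma}[{\cite[Lemma 3.1]{SL}}]\label{lem:SL}
For all $y\in\RR^m$ it holds that $D(y)\le\gSL\|r\|^2$.
\end{lemma}

Let $x^\natural\ne0$ have support $J$, and put $\zeta=x^\natural_J+\lambda\sign(x^\natural_J)$. We call $x^\natural$ \emph{recovered} if it solves \eqref{eq:P} for $b=\A x^\natural$. By the optimality conditions, this happens exactly when there is a \emph{certificate}, that is, a vector $\hat y$ with
\[
\A_J^T\hat y=\zeta,\qquad \|\A_{J^c}^T\hat y\|_\infty\le\lambda .
\]
In the language of inverse problems, a bound on $\|\hat y\|$ is a source condition.

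\begin{definition}\label{def:margin}
Let $\rho\in(0,\lambda]$ and $R\in(0,\infty]$. The vector $x^\natural$ has \emph{margin $\rho$ at radius $R$} if for every $u\in\Range(\A_J^T)$ with $\|u\|_\infty\le\rho$ there is $y^u\in\RR^m$ with
\[
\|y^u\|\le R,\qquad \A_J^Ty^u=\zeta+u,\qquad \|\A_{J^c}^Ty^u\|_\infty\le\lambda-\rho .
\]
\end{definition}

A positive margin exists if and only if some certificate satisfies $\|\A_{J^c}^T\hat y\|_\infty<\lambda$. Indeed, $y^0$ is such a certificate, and conversely one may take $y^u=\hat y+(\A_J^T)^\dagger u$ for small $\rho$. The matrix $\A_J$ need not be injective.

\section{Interpretations}\label{sec:interp}
\subsection{The method as a search for a certificate}
As in~\cite{Petra,TL}, we view \eqref{eq:rska} as a coordinate method for the dual function $D$, whose minimizers are the certificates of $\hat x$. We have $x_k^*=\A^Ty_k$, where
\begin{equation}\label{eq:dual}
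y_0=0,\qquad y_{k+1}=y_k-\M_kr_k,\qquad \M_k=\frac1\eta\sum_{i\in\tau_k}\frac{w_i}{\|a_i\|^2}e_ie_i^T
\end{equation}
and $r_k=\A x_k-b$. We abbreviate $D_k=D(y_k)$ and $h_k=x_k-\hat x$.

\subsection{The margin as a distance to failure of recovery}
For a support $J$ and $R\in(0,\infty]$ let
\[
K_R=\{\A_J^Ty:\ \|y\|\le R,\ \|\A_{J^c}^Ty\|_\infty\le\lambda\}\subseteq\RR^J .
\]
This set is convex and closed, being compact for $R<\infty$ and polyhedral for $R=\infty$. A vector with support $J$ has a certificate of norm at most $R$ if and only if $\zeta\in K_R$.

Definition~\ref{def:margin} asks for a gap at all $n-s$ columns outside the support. The next lemma shows that room in the $s$ coordinates of the support produces such a gap automatically.

\begin{lemma}\label{lem:scale}
Let $0<d\le\|x^\natural\|_\infty$ and $\zeta+[-d,d]^J\subseteq K_R$. Then $x^\natural$ has margin
\[
\rho=\frac{\lambda d}{2(\lambda+\|x^\natural\|_\infty)}
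\]
at radius $R$.
\end{lemma}
\begin{proof}
Put $Z=\|\zeta\|_\infty=\lambda+\|x^\natural\|_\infty$ and $\kappa=\rho/\lambda=d/(2Z)<1$. For $\|u\|_\infty\le\rho$, the vector $\zeta'=(\zeta+u)/(1-\kappa)$ satisfies
\[
\|\zeta'-\zeta\|_\infty\le\frac{\kappa(Z+\lambda)}{1-\kappa}=d\,\frac{Z+\lambda}{2Z-d}\le d .
\]
Hence $\zeta'=\A_J^Ty'$ for some $y'$ with $\|y'\|\le R$ and $\|\A_{J^c}^Ty'\|_\infty\le\lambda$. Take $y^u=(1-\kappa)y'$.
\end{proof}

Convexity of $K_R$ is all we need to show that there is usually enough room.

\begin{lemma}\label{lem:erode}
Fix $\A$, $\lambda$, $J\neq\emptyset$, $R\in(0,\infty]$ and $d>0$. Let $x^\natural$ vanish outside $J$ and have independent entries on $J$ with densities bounded by $\phi$. With probability at least $1-4s\phi d$, we have $|x^\natural|_{\min}\ge d$, and either $\zeta\notin K_R$ or $\zeta+[-d,d]^J\subseteq K_R$.
\end{lemma}
\begin{proof}
Identify $J$ with $[s]$. The probability that $|x^\natural_j|<d$ for some $j\in J$ is at most $2s\phi d$. The map $a\mapsto a+\lambda\sign(a)$ translates the two open half-lines onto disjoint sets. Hence the $\zeta_j$ are also independent with densities bounded by $\phi$.

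Define closed convex sets by $C_0=K_R$ and
\[
C_j=\{v\in\RR^J: v+[-d,d]\,e_j\subseteq C_{j-1}\},\qquad j=1,\dots,s .
\]
They are nested, and $C_s=\{v:v+[-d,d]^J\subseteq K_R\}$. A line parallel to $e_j$ meets $C_{j-1}$ in an interval, so it meets $C_{j-1}\setminus C_j$ in a set of length at most $2d$. Conditioning on all coordinates except the $j$th gives $\PP(\zeta\in C_{j-1}\setminus C_j)\le2\phi d$. Summing over $j$ gives $\PP(\zeta\in C_0\setminus C_s)\le2s\phi d$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
Throughout this section we impose the conditions of~\cite{TL} on the parameters, with any $\eta\ge1$.

\begin{assumption}\label{as}
There is $\alpha>0$ such that $p_iw_i/\|a_i\|^2=t:=\alpha/\|\A\|_F^2$ for all $i$, and
\[
\beta:=\frac{1}{2\eta}\Big(\max_i w_i+(\eta-1)\,t\,\|\A\|^2\Big)<1 .
\]
We set
\[
\mu=t(1-\beta),\qquad c=\frac{1}{\eta(1-\beta)}\max_i\frac{w_i}{\|a_i\|^2}.
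\]
\end{assumption}

In the notation of~\cite{TL}, $\mu=L(\alpha)/\|\A\|_F^2$. The uniform weights recommended there are
\[
w_i=\alpha=\alpha^*:=\frac{\eta}{1+(\eta-1)\|\A\|^2/\|\A\|_F^2}\le\eta .
\]
They give $\beta=\frac12$ and $c\le2/\min_i\|a_i\|^2$. The first condition in Assumption~\ref{as} can always be arranged: multiplying the $i$th equation by $\sqrt{p_iw_i}/\|a_i\|$ does not change $x_k$ and yields $t=1$.

We begin with the effect of one step. Part (a) is the descent estimate of~\cite{TL}. The quantity in (b) is of a type familiar from randomized coordinate descent~\cite{Nes,LX}.

\begin{lemma}\label{lem:step}
\textup{(a)} $\EE_kD_{k+1}\le D_k-\mu\|r_k\|^2$.

\textup{(b)} For every certificate $\hat y$ of $\hat x$, the sequence $\|y_k-\hat y\|^2+cD_k$ is a supermartingale.
\end{lemma}
\begin{proof}
For fixed $v\in\RR^m$, the vector $\M_kv$ is the mean of $\eta$ independent vectors, each equal to $(t/p_i)v_ie_i$ with probability $p_i$. Therefore $\EE_k\M_kv=tv$ and
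\begin{align}
\EE_k\|\A^T\M_kv\|^2&=\Big(1-\frac1\eta\Big)t^2\|\A^Tv\|^2+\frac t\eta\sum_iw_iv_i^2\le2t\beta\|v\|^2,\label{eq:m1}\\
\EE_k\|\M_kv\|^2&=\Big(1-\frac1\eta\Big)t^2\|v\|^2+\frac t\eta\sum_i\frac{w_iv_i^2}{\|a_i\|^2}\le\Big(\frac{2t}{\|\A\|^2}+c\mu\Big)\|v\|^2.\label{eq:m2}
\end{align}
The last step uses $(1-\frac1\eta)t\|\A\|^2\le2\beta<2$. Part (a) follows from \eqref{eq:smooth} and \eqref{eq:m1}.

Strong convexity of $f$ gives
\[
\scp{r_k}{y_k-\hat y}=\scp{h_k}{x_k^*-\A^T\hat y}\ge\|h_k\|^2\ge\|r_k\|^2/\|\A\|^2 .
\]
Expanding the square and using \eqref{eq:m2}, we get $\EE_k\|y_{k+1}-\hat y\|^2\le\|y_k-\hat y\|^2+c\mu\|r_k\|^2$. Adding $c$ times (a) proves (b).
\end{proof}

The following two error bounds take the place of Lemma~\ref{lem:SL}.

\begin{lemma}\label{lem:eb}
Let $\hat x$ have margin $\rho$ at radius $R$. Put $\hat y=y^0$ and $\rho_0=\min\{\rho,\xmin\}$. Then for all $y\in\RR^m$
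\begin{equation}\label{eq:eb1}
D(y)\le\frac{9n\lambda^2}{2\sigma^2\rho\rho_0}\,\|r\|^2,
\end{equation}
and, if $R<\infty$,
\begin{equation}\label{eq:eb2}
D(y)\le\frac{6R^2+3\|y-\hat y\|^2}{2\rho\rho_0}\,\|r\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We use the notation \eqref{eq:assoc}. Let $g=z_J-\zeta=\A_J^T(y-\hat y)$. Choose $u=-\rho g/\|g\|_\infty$, or $u=0$ if $g=0$. This $u$ is admissible in Definition~\ref{def:margin}. Set $z'=\A^Ty^u$ and
\[
G=\scp{g}{h_J}+\|h_{J^c}\|^2,\qquad X=-\scp{u}{h_J}+\rho\|h_{J^c}\|_1 .
\]
On $J$ we have $z_J-z_J'=g-u$. For $j\notin J$ we have $h_j=x_j$ and $z_jx_j=x_j^2+\lambda|x_j|$, so that $(z_j-z_j')h_j\ge h_j^2+\rho|h_j|$. Consequently
\begin{equation}\label{eq:key}
G+X\le\scp{z-z'}{h}=\scp{y-y^u}{r}.
\end{equation}

We now bound $G$ and $X$ from below. For $j\in J$ we have $g_j=h_j+\lambda(\xi_j-\sign\hat x_j)$ and
\[
(\xi_j-\sign\hat x_j)h_j=(|x_j|-x_j\sign\hat x_j)+(|\hat x_j|-\xi_j\hat x_j)\ge|\hat x_j|-\xi_j\hat x_j .
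\]
Comparison with \eqref{eq:Dform} shows that $G\ge D(y)$.

Next, $h_j=S_\lambda(\zeta_j+g_j)-S_\lambda(\zeta_j)$ for $j\in J$. The function $S_\lambda$ is nondecreasing and has slope one within distance $\xmin$ of $\zeta_j$. In particular $g_jh_j\ge0$. We distinguish two cases.
\begin{itemize}
\item If $\|g\|_\infty\le\xmin$, then $h_J=g$ and $\xi_J=\sign\hat x_J$, so $D(y)=\frac12\|h\|^2$. Since $\|g\|_\infty\le\|g\|$, we get $X\ge\rho\|h_J\|+\rho\|h_{J^c}\|_1\ge\rho\sqrt{2D(y)}$.
\item If $\|g\|_\infty>\xmin$, then $|h_j|\ge\xmin$ at an index where $|g_j|$ is largest. Thus $X\ge\rho\xmin$, and $2GX\ge2\rho\xmin D(y)$.
\end{itemize}
As $(\frac12G+X)^2\ge\max\{X^2,2GX\}$, both cases give
\begin{equation}\label{eq:low}
\big(\tfrac12G+X\big)^2\ge2\rho\rho_0D(y).
\end{equation}
Now \eqref{eq:eb2} follows from \eqref{eq:key}, \eqref{eq:low} and
\[
\|y-y^u\|^2\le(\|y-\hat y\|+2R)^2\le3\|y-\hat y\|^2+6R^2 .
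\]

For \eqref{eq:eb1}, let $\Pi$ be the orthogonal projection onto $\Range(\A^T)$, so that $\|\Pi h\|\le\|r\|/\sigma$. The entries of $z-z'-h=(z-x)-(z'-\hat x)$ have modulus at most $2\lambda+\rho\le3\lambda$. Since $z-z'\in\Range(\A^T)$, inequality \eqref{eq:key} yields
\[
G+X\le\scp{z-z'}{\Pi h}\le\|\Pi h\|^2+3\lambda\sqrt n\,\|\Pi h\| .
\]
If $\|\Pi h\|^2\le G/2$, then $\frac12G+X\le3\lambda\sqrt n\,\|r\|/\sigma$, and \eqref{eq:low} gives \eqref{eq:eb1}. Otherwise $D(y)\le G\le2\|r\|^2/\sigma^2$, which implies \eqref{eq:eb1} because $\rho\rho_0\le\lambda^2$.
\end{proof}

Along the iteration the constant in \eqref{eq:eb2} is random, and Lemma~\ref{lem:step} controls it only in the mean. It therefore cannot be inserted into a contraction estimate. We handle it with a potential that is jointly concave in this constant and in the Bregman distance. Let
\[
T_\varepsilon=\min\{k\ge0:\|\A x_k-b\|\le\varepsilon\}.
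\]

\begin{lemma}\label{lem:stop}
Let $\hat y$ be a certificate of $\hat x$. Let $\gamma_0>0$ and $\gamma_1\ge0$ satisfy
\[
D(y)\le(\gamma_0+\gamma_1\|y-\hat y\|^2)\|r\|^2\qquad\text{for all }y\in\RR^m .
\]
If $\gamma\ge\gamma_0+\gamma_1(\|\hat y\|^2+cf(\hat x))$, then for every $\varepsilon>0$
\begin{equation}\label{eq:count}
\EE\,T_\varepsilon\le\frac{2\gamma}{\mu}\log\Big(1+\frac{f(\hat x)}{\gamma\varepsilon^2}\Big),\qquad
\EE\|x_{T_\varepsilon}-\hat x\|^2\le2\gamma\varepsilon^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}(b), $U_k=\gamma_0+\gamma_1(\|y_k-\hat y\|^2+cD_k)$ is a positive supermartingale. It satisfies $U_0\le\gamma$ and $D_k\le U_k\|r_k\|^2$. For $U>0$ and $D\ge0$ let
\[
\Phi(U,D)=U\log\Big(1+\frac{D}{\varepsilon^2U}\Big)\ge0 .
\]
This is the perspective of a concave function, so it is jointly concave. With $a=D/(\varepsilon^2U)$,
\[
\partial_U\Phi=\log(1+a)-\frac{a}{1+a}\ge0,\qquad\partial_D\Phi=\frac1{\varepsilon^2+D/U}.
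\]
Write $\Phi_k=\Phi(U_k,D_k)$. We bound $\Phi_{k+1}$ by the tangent plane at $(U_k,D_k)$ and use $\EE_kU_{k+1}\le U_k$ together with Lemma~\ref{lem:step}(a). This gives
\[
\EE_k\Phi_{k+1}\le\Phi_k-\frac{\mu\|r_k\|^2}{\varepsilon^2+D_k/U_k}\le\Phi_k-\frac{\mu\|r_k\|^2}{\varepsilon^2+\|r_k\|^2}\le\Phi_k-\frac\mu2\,\mathbf 1_{\{k<T_\varepsilon\}} .
\]
Taking expectations and summing over $k$, we find $\frac\mu2\EE\,T_\varepsilon\le\Phi_0\le\Phi(\gamma,f(\hat x))$. This is the first claim, and it shows that $T_\varepsilon$ is almost surely finite. Optional stopping for nonnegative supermartingales gives $\EE D_{T_\varepsilon}\le\varepsilon^2\,\EE U_{T_\varepsilon}\le\gamma\varepsilon^2$. The second claim follows from \eqref{eq:Dform}.
\end{proof}

\subsection{General Convergence Result}

\begin{theorem}[Noiseless case]\label{th:main}
Let Assumption~\ref{as} hold. Let the solution $\hat x$ of \eqref{eq:P} have margin $\rho$ at radius $R$, and put $\rho_0=\min\{\rho,\xmin\}$.
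\begin{enumerate}
\item[\textup{(a)}] The iterates of RSKA satisfy $\EE D_{k+1}\le(1-\mu/\gamma)\,\EE D_k$ and \eqref{eq:rate} for all $k$, with
\[
\gamma=\min\{\gSL,\gamma_\sigma\},\qquad\gamma_\sigma=\frac{9n\lambda^2}{2\sigma^2\rho\rho_0}.
\]
\item[\textup{(b)}] If $R<\infty$, then the bounds \eqref{eq:count} hold for all $\varepsilon>0$ with
\[
\gamma=\gamma_R=\frac{9R^2+3cf(\hat x)}{2\rho\rho_0}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:SL} and \eqref{eq:eb1} give $D_k\le\gamma\|r_k\|^2$. Hence $\EE_kD_{k+1}\le(1-\mu/\gamma)D_k$ by Lemma~\ref{lem:step}(a). The factor is nonnegative because $D_0=f(\hat x)>0$ and $D_1\ge0$. Induction and \eqref{eq:Dform} give \eqref{eq:rate}.

(b) Apply Lemma~\ref{lem:stop} to \eqref{eq:eb2} and use $\|\hat y\|\le R$.
\end{proof}

Lemma~\ref{lem:stop} also applies to solutions without a margin. For every instance, it confines the minimum in \eqref{eq:gSL} to the columns at which a certificate reaches the threshold.

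\begin{cor}[Arbitrary solutions]\label{cor:all}
Let Assumption~\ref{as} hold and let $\hat y$ be any certificate of $\hat x$. Put $E=\{j:|(\A^T\hat y)_j|\ge\lambda\}$ and $\rho_E=\lambda-\|\A_{E^c}^T\hat y\|_\infty>0$. Let $\gamma_E$ be the constant \eqref{eq:gSL} for the matrix $\A_E$, and let $\chi$ be the largest column norm of $\A$. Then \eqref{eq:count} holds with
\[
\gamma=2\gamma_E+\frac{4\gamma_E\chi^2+1}{2\rho_E^2}\big(\|\hat y\|^2+cf(\hat x)\big).
\]
\end{cor}
\begin{proof}
All terms $(z-\A^T\hat y)_jh_j$ are nonnegative, and for $j\notin E$ they are at least $\rho_E|h_j|$. Summation gives $\rho_E\|h_{E^c}\|_1\le\|y-\hat y\|\,\|r\|$. Since $J\subseteq E$, the vector $\hat y$ certifies that $\hat x_E$ solves \eqref{eq:P} for the matrix $\A_E$. We apply Lemma~\ref{lem:SL} to that problem and use \eqref{eq:Dform} and $\|\A_Eh_E\|\le\|r\|+\chi\|h_{E^c}\|_1$. The result is
\[
D(y)\le\gamma_E\|\A_Eh_E\|^2+\tfrac12\|h_{E^c}\|^2\le2\gamma_E\|r\|^2+\big(2\gamma_E\chi^2+\tfrac12\big)\|h_{E^c}\|_1^2 .
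\]
Now Lemma~\ref{lem:stop} gives the claim.
\end{proof}

\subsection{Signals with random amplitudes}
We now eliminate the margin from the hypotheses and from the constants. The probability in the next theorem refers to the signal. The expectations in \eqref{eq:rate} and \eqref{eq:count} still refer to the sampling of rows.

\begin{theorem}[Arbitrary matrix and support]\label{th:random}
Fix $\A$, $\lambda>0$, a set $J$ of $s\ge1$ indices, $\delta\in(0,1)$, and parameters satisfying Assumption~\ref{as}. Let $x^\natural$ vanish outside $J$ and have independent entries on $J$ with densities bounded by $\phi$. Run RSKA with $b=\A x^\natural$, and put
\[
\Theta=288\Big(\frac{s\phi\,(\lambda+\|x^\natural\|_\infty)}{\delta}\Big)^2 .
\]
\begin{enumerate}
\item[\textup{(a)}] With probability at least $1-\delta$, either $x^\natural$ is not recovered, or $\hat x=x^\natural$ and \eqref{eq:rate} holds for all $k$ with $\gamma=\min\{\gSL,\ \Theta\,n/\sigma^2\}$.
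\item[\textup{(b)}] Fix $R\in(0,\infty)$. With probability at least $1-\delta$, either $x^\natural$ has no certificate of norm at most $R$, or $\hat x=x^\natural$ and \eqref{eq:count} holds for all $\varepsilon>0$ with
\[
\gamma=\Theta\,\frac{R^2+cf(x^\natural)/3}{\lambda^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In (a) put $R=\infty$. Apply Lemma~\ref{lem:erode} with $d=\delta/(4s\phi)$ and consider the event described there, which has probability at least $1-\delta$. If $\zeta\notin K_R$, the first alternative holds. Otherwise $\hat x=x^\natural$, $d\le\xmin$ and $\zeta+[-d,d]^J\subseteq K_R$. By Lemma~\ref{lem:scale}, $\hat x$ has margin $\rho=\lambda d/(2\lambda+2\|\hat x\|_\infty)$ at radius $R$. Since $\rho\le d$, we have $\rho_0=\rho$ and
\[
\frac{9}{2\rho\rho_0}=\frac{18(\lambda+\|\hat x\|_\infty)^2}{\lambda^2d^2}=\frac{\Theta}{\lambda^2}.
\]
Both claims now follow from Theorem~\ref{th:main}.
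\end{proof}

\begin{remark}[Complexity]
For $w_i=\alpha^*$, part (a) gives $\EE\|x_k-\hat x\|^2\le2\varepsilon f(\hat x)$ as soon as
\[
k\ge2n\Theta\,\frac{\|\A\|^2+\|\A\|_F^2/\eta}{\sigma^2}\,\log\frac1\varepsilon .
\]
The matrix enters only through its usual condition numbers, and the speedup from averaging found in~\cite{TL} is retained. If a signal model is recovered with probability $1-\delta'$, then it is recovered at this speed with probability at least $1-\delta'-\delta$. Random supports are covered by conditioning on the support. Table~\ref{tab} compares the constants.
\end{remark}

\begin{remark}[Uniform recovery]
Randomness is unnecessary if all vectors with support $J$ and entries of modulus at most $2\|\hat x\|_\infty$ are recovered. Then $K_\infty$ contains the vertices of the centered cube of half-width $\lambda+2\|\hat x\|_\infty$, and hence the cube. Lemma~\ref{lem:scale} applies with $d=\|\hat x\|_\infty$. Thus a recovery guarantee without any stability constant already yields an explicit rate in Theorem~\ref{th:main}(a).
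\end{remark}

\begin{table}[htb]
\centering
\begin{tabular}{llll}\toprule
Result & Constant $\gamma$ & Bound & Applies to\\\midrule
\cite{TL} & $(1+2\lambda/\xmin)/\tilde\sigma(\A)^2$ & \eqref{eq:rate} & all solutions\\
Theorem~\ref{th:main}(a) & $9n\lambda^2/(2\sigma^2\rho\rho_0)$ & \eqref{eq:rate} & margin $\rho$\\
Theorem~\ref{th:main}(b) & $(9R^2+3cf(\hat x))/(2\rho\rho_0)$ & \eqref{eq:count} & margin $\rho$ at radius $R$\\
Theorem~\ref{th:random}(a) & $\Theta n/\sigma^2$ & \eqref{eq:rate} & recovered signals\\
Theorem~\ref{th:random}(b) & $\Theta(R^2+cf(\hat x)/3)/\lambda^2$ & \eqref{eq:count} & certificate of norm $\le R$\\\bottomrule
\end{tabular}
\caption{Constants in the guarantees for RSKA. Each of the last two rows excludes an event of probability at most $\delta$.}\label{tab}
\end{table}

\subsection{Noisy right hand sides}
Since \eqref{eq:eb1} holds for all $y$, it also improves the error level for perturbed data.

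\begin{cor}[Noisy case]
In the setting of Theorem~\ref{th:main}(a), suppose that $\beta\le\frac12$, as is the case for $w_i=\alpha^*$. If RSKA is run with any $b'\in\RR^m$ in place of $b$, then
\[
\EE\|x_k-\hat x\|^2\le2\Big(1-\frac{t}{2\gamma}\Big)^kf(\hat x)+2\gamma\|b'-b\|^2 .
\]
\end{cor}
\begin{proof}
Keep $r_k=\A x_k-b$ and put $r_k'=\A x_k-b'$. By \eqref{eq:smooth} and \eqref{eq:m1},
\[
\EE_kD_{k+1}\le D_k-t\scp{r_k}{r_k'}+\tfrac t2\|r_k'\|^2=D_k-\tfrac t2\|r_k\|^2+\tfrac t2\|b'-b\|^2 .
\]
Insert $\|r_k\|^2\ge D_k/\gamma$ and note that $t/2\le\mu\le\gamma$. Summing the geometric series and using \eqref{eq:Dform} proves the claim.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Optimality of the constant}
The dependence of \eqref{eq:headline} on $n$, $s$, $\lambda$ and $\delta$ is attained by the iterates themselves. This happens for every batch size, and in particular for the standard sparse Kaczmarz method $\eta=\alpha=1$.

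\begin{theorem}\label{th:lower}
Let $s\ge1$, $n\ge4s$, $\lambda>0$ and $0<\delta\le\frac14$. Let $x^\natural$ be supported on $[s]$ with independent entries uniform on $(0,1)$, so that $\phi=1$. There is a matrix $\A\in\RR^{(s+1)\times n}$ with singular values in $[1,2]$ that recovers every such $x^\natural$, and for which the following holds with probability greater than $\delta$.

Let $\eta\ge1$, $w_i=\alpha\in(0,1]$ and $p_i=\|a_i\|^2/\|\A\|_F^2$. If $C,\gamma>0$ satisfy $\EE\|x_k-\hat x\|^2\le C(1-\mu/\gamma)^k$ for all $k$, then
\[
\gamma\ge\frac{n}{128}\Big(\frac{s(\lambda+1)}{\delta}\Big)^2\ge\frac{n}{128\,\sigma^2}\Big(\frac{s\phi\,(\lambda+\|\hat x\|_\infty)}{\delta}\Big)^2 .
\]
\end{theorem}
\begin{proof}
\emph{The matrix.} Put
\[
N=n-2s,\qquad\kappa=\frac{2\delta}{s}\le\frac12,\qquad\theta=\frac{\lambda}{\lambda+1-\kappa}<1,\qquad\nu=\frac{\theta\kappa}{\lambda\sqrt N}.
\]
Write $y=(u,v)\in\RR^s\times\RR$ and define $\A$ by
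\[
\A^Ty=\big(u_1,\dots,u_s,\ \ \theta u_1-\nu v,\dots,\theta u_s-\nu v,\ \ v/\sqrt N,\dots,v/\sqrt N\big),
\]
where the last block has $N$ entries. Then $\|y\|^2\le\|\A^Ty\|^2\le(1+\theta^2+s\nu^2)\|y\|^2$. Since $\theta\kappa\le\lambda$, we have $s\nu^2\le s/N\le\frac12$. So the singular values lie in $[1,2]$.

Let $\hat v=\nu^{-1}\max\{0,\max_j\theta\zeta_j-\lambda\}$. From $\theta\zeta_j-\lambda=\theta(x_j^\natural-1+\kappa)$ we get $\nu\hat v\le\theta\kappa\le\lambda$ and $\hat v\le\lambda\sqrt N$. Hence $\hat y=(\zeta,\hat v)$ is a certificate, and $\hat x=x^\natural$.

Consider the event that exactly one index $l\in[s]$ has $\hat x_l>1-\kappa$. Its probability is $s\kappa(1-\kappa)^{s-1}>2\delta(1-2\delta)\ge\delta$. On this event $\nu\hat v=\theta\zeta_l-\lambda>0$. We fix such a signal.

\emph{The iterates stay in a box.} One step of \eqref{eq:dual} applies the map $F_k(y)=y-\M_k(\A S_\lambda(\A^Ty)-b)$. For any $y,y'$ there is a diagonal matrix $\mathbf H$ with entries in $[0,1]$ such that
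\[
F_k(y)-F_k(y')=(\mathbf I-\M_k\A\mathbf H\A^T)(y-y').
\]
The off-diagonal entries of $\A\mathbf H\A^T$ are nonpositive, and its $i$th diagonal entry is at most $\|a_i\|^2$. Also $0\le(\M_k)_{ii}\le1/\|a_i\|^2$, because $\alpha\le1$. Thus $F_k$ preserves the componentwise order. As $F_k(0)=\M_kb\ge0$ and $F_k(\hat y)=\hat y$, induction gives $0\le y_k\le\hat y$.

\emph{The last coordinate moves slowly.} Write $y_k=(u,v)$ and $\Delta_k=\hat v-v\ge0$. Since $0\le v\le\lambda\sqrt N$, the last block of $x_k$ vanishes. So the last entry of $r_k$ is $-\nu\sum_jS_\lambda(\theta u_j-\nu v)$. For $j\ne l$ we have $\theta u_j-\nu v\le\lambda$, while $\theta u_l-\nu v\le\lambda+\nu\Delta_k$. The sum is therefore at most $\nu\Delta_k$, and
\[
\Delta_{k+1}\ge\big(1-(\M_k)_{s+1,s+1}\,\nu^2\big)\Delta_k .
\]
Because $t\nu^2\le\nu^2/\|\A\|_F^2<1$, it follows that $\EE\Delta_k\ge(1-t\nu^2)^k\hat v$.

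\emph{The error is bounded below by $\Delta_k$.} If $u_l<\lambda$, then $|(h_k)_l|=\hat x_l>1-\kappa\ge\theta\kappa\ge\nu\Delta_k$. If $u_l\ge\lambda$, then $(h_k)_l=u_l-\zeta_l$ and
\[
(h_k)_{s+l}\ge\theta u_l-\nu v-\lambda=\theta(h_k)_l+\nu\Delta_k .
\]
In both cases $\sqrt2\,\|h_k\|\ge\nu\Delta_k$. By Jensen's inequality,
\[
\EE\|h_k\|^2\ge\tfrac12\nu^2\hat v^2(1-t\nu^2)^{2k}.
\]
Letting $k\to\infty$ in the assumed upper bound shows that $\mu/\gamma\le2t\nu^2$. Now $\beta\le\alpha/2$ gives $\mu\ge t/2$, so $\gamma\ge1/(4\nu^2)$. Finally, $N\ge n/2$ and $\lambda+1-\kappa\ge(\lambda+1)/2$ give $\nu^2\le32\delta^2/(ns^2(\lambda+1)^2)$.
\end{proof}

Letting $\delta\to0$ with $s=1$ produces arbitrarily slow instances with condition number at most $2$ and $\frac12\le\xmin\le1$. An exceptional set as in Theorem~\ref{th:random} is therefore unavoidable.

\subsection{The size of the gain}
Let $\ell\ge2$ be even, let $\omega\ge8$ be an integer, and index vectors by $\mathbb Z_n$ with $n=\omega\ell$. Let $\Gamma\subset\mathbb Z_n$ be the set of multiples of $2\omega$. We consider any $\hat x\ne0$ with support $J\subseteq\Gamma$ and
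\[
\|\hat x\|_\infty\le\rho:=\frac{\lambda}{3\omega^2}.
\]
The Fej\'er kernel $F(j)=\frac1\ell\sum_{|l|<\ell}(1-|l|/\ell)\,\mathrm e^{2\pi\mathrm i lj/n}$ is nonnegative and has sum $\omega$. It equals $1$ at $0$ and vanishes at the other multiples of $\omega$. Summing its translates over $\Gamma$ leaves only the frequencies $0$ and $\pm\ell/2$, so
\[
\sum_{i\in\Gamma}F(j-i)=\cos^2\frac{\pi j}{2\omega}.
\]
For $j\notin\Gamma$ this is at most $1-\omega^{-2}$. Given $u\in[-\rho,\rho]^J$, the vector $z^u=\sum_{i\in J}(\zeta_i+u_i)F(\cdot-i)$ is a trigonometric polynomial of degree less than $\ell$. It satisfies $z^u_J=\zeta+u$ and
\begin{equation}\label{eq:fejer}
\|z^u_{J^c}\|_\infty\le(\lambda+2\rho)(1-\omega^{-2})\le\lambda-\rho,\qquad
\|z^u\|^2\le\|z^u\|_\infty\|z^u\|_1\le(\lambda+2\rho)^2s\omega .
\end{equation}
So $\hat x$ has margin $\rho$ for every matrix whose row space contains these polynomials, and $\rho_0=\xmin$.

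\begin{example}[Low-pass measurements]
Let $\omega=8$. Let the $m=2\ell-1$ rows of $\A$ be an orthonormal basis of the real trigonometric polynomials of degree less than $\ell$. Then $\sigma=1$, $n=4(m+1)$ and
\[
\gamma_\sigma=864\,n\,\frac{\lambda}{\xmin},\qquad\text{whereas}\qquad\gSL\ge\frac{6^m}{m}\,\frac{\lambda}{\xmin}.
\]
To see the second bound, note that the columns $0,\dots,m-1$ are independent by the Vandermonde determinant. Let $v_j=(-1)^j\binom{m-1}{j}$ on these indices and $v_j=0$ elsewhere. Then $\|v\|^2\ge4^{m-1}/m$ and
\[
\|\A v\|^2=\frac1n\sum_{|l|<\ell}\Big|2\sin\frac{\pi l}{n}\Big|^{2m-2}\le\frac14\Big(\frac\pi4\Big)^{2m-2}.
\]
Hence $\tilde\sigma(\A)^{-2}\ge\frac4m(8/\pi)^{2m-2}\ge\frac4m6^{m-1}$.
\end{example}

\begin{example}[Gaussian blur]
Let $\A$ be the symmetric circulant matrix with eigenvalue $\mathrm e^{-(l/\ell)^2}$ at frequency $l$, for $-n/2<l\le n/2$, and let $w_i=\alpha^*$. Here even $\sigma=\mathrm e^{-\omega^2/4}$ is tiny, so we use Theorem~\ref{th:main}(b). The vectors $y^u=\A^{-1}z^u$ satisfy $\|y^u\|\le\mathrm e\|z^u\|$, and \eqref{eq:fejer} allows $R^2=8\lambda^2s\omega$. Moreover $\|a_i\|^2\ge\mathrm e^{-2}/\omega$, so $c\le15\omega$, and $f(\hat x)\le s\lambda^2/\omega^2$. This gives
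\[
\gamma_R\le110\,s\,\omega^3\frac{\lambda}{\xmin},\qquad\text{whereas}\qquad\gSL\ge2\,\mathrm e^{\omega^2/2}\frac{\lambda}{\xmin}.
\]
\end{example}

\section{Conclusion}\label{sec:concl}
For every matrix and every support, the recovered signals on which RSKA is slow form a small set. Outside it, the method converges linearly at a rate controlled by the ordinary condition numbers of the matrix, and the constant in this statement is optimal up to an absolute factor. Under a source condition, the norm of a certificate replaces both the dimension and the smallest singular value in the constant for the expected number of iterations. We have not changed the factor $\mu$ of~\cite{TL}, and the lower bound is proved for $\alpha\le1$. Theorem~\ref{th:random} makes no claim about signals that \eqref{eq:P} does not recover; for these, Corollary~\ref{cor:all} and, when the solution has a margin, Theorem~\ref{th:main} still apply.

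\end{document}
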